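# A short proof of the approximation theorem for two-stage convex chance constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short, self-contained proof of the theorem of Erdoğan and Iyengar on a sampling-based ellipsoid algorithm for two-stage chance constrained problems. The theorem assumes a Lipschitz bi-convex impact function, a sampling distribution with a concentration property, and a robustly feasible problem. It asserts that, with an explicit probability, the output is feasible and costs at most $\omega$ more than any robustly feasible point. Our proof follows a single ball, fixed before any sample is drawn. It treats a known distribution and a Prohorov ball of distributions together, and it slightly improves the probability bound.

We require the iteration count to be large enough to detect a ball of the assumed radius. The originally prescribed count has this property unless $\omega$ is very large. An example shows that the original statement can fail in that exceptional range.

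## 1 Introduction

A two-stage chance constrained problem with fixed recourse has the form

$$
\min\ \mathbf c^T\mathbf x\quad\text{s.t.}\quad \mathbf x\in\mathcal X,\quad \mathbb Q\big(\mathbf f(\mathbf x,\mathbf H)\in\mathcal C\big)\ge 1-\epsilon, \tag{1}
$$

where $\mathcal C=\{\mathbf z\in\mathbf R^l:\mathbf z\le \mathbf W\mathbf v\text{ for some }\mathbf v\in\mathbf R^k\}$. The decision $\mathbf x\in\mathbf R^n$ is made first, and the recourse $\mathbf v$ may depend on the random parameter $\mathbf H\in\mathbf R^m$. In the ambiguous version of (1), the constraint must hold for every $\mathbb Q$ within Prohorov distance $\beta$ of a central measure $\mathbb Q_0$.

Sampled approximations of single-stage problems were analyzed by Calafiore and Campi [4] and, under ambiguity, by Erdoğan and Iyengar [5]. Nemirovski and Shapiro [9] introduced (1) for bi-affine $\mathbf f$ and proposed running the ellipsoid method with fresh samples at each iteration. Related combinations of ellipsoids and sampling appear in robust control [8, 10]. Erdoğan and Iyengar [6] extended the algorithm to bi-convex $\mathbf f$ and, for bi-affine $\mathbf f$, to ambiguous problems. Their main results, Theorems 3 and 6 of [6], bound the probability that the output is feasible and nearly optimal.

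The proof in [6] is organized around the random set cut out by all the inequalities generated in a run. One reduction to the deterministic ellipsoid method shows that an output exists. A second, which contracts toward a minimizer over the random set and uses the analysis in [1], bounds its cost. Feasibility rests on results from [9] and [5]. The intermediate steps are then repeated for the ambiguous problem.

The contributions of this paper are the following.

(a) We prove both theorems by one argument that uses neither the random set nor its minimizer. Fix a small ball around a nearly optimal robustly feasible point. If the samples behave well, no cut touches this ball until a cheap point has been accepted, and the last ellipsoid is too small to contain it. Existence and quality of the output follow together.

(b) We estimate the probability one iteration at a time. This gives a bound at least as large as the one in [6], for an output that is feasible for all measures in the Prohorov ball simultaneously.

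(c) We show that the iteration count prescribed in [6] suffices whenever $\omega\le nR\|\mathbf c\|$, where $R$ bounds the norm on $\mathcal X$, and that it can fail for larger $\omega$.

The ingredients are not new. Validation on fresh samples and the use of concentration come from [9], which we cite as presented in [6]. Lemma 1 is classical (see [3, §2.2]). Lemma 2(a) is the estimate behind the robust sampling of [5], and Lemma 2(b) is a condensed form of Theorems 2 and 5 of [6]. Competing only with points deep inside the feasible set is the idea of weak optimization in Grötschel, Lovász and Schrijver [7]. Our contribution is the shorter route through these ingredients, and we prove both lemmas in full.

Notation is collected in § 2 and the proof is in § 3. In § 4 we recover the statements of [6] with their original parameters, and § 5 concludes.

## 2 Notation

All norms are Euclidean, and $\mathcal B_r(\mathbf y)$ is the closed ball of radius $r$ about $\mathbf y$. For a set $\mathcal A$ we write

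$$
\mathcal A^{\gamma}=\{\mathbf z:\operatorname{dist}(\mathbf z,\mathcal A)\le\gamma\},\qquad 
\mathcal A^{-\gamma}=\{\mathbf z:\mathcal B_\gamma(\mathbf z)\subseteq\mathcal A\}.
$$

Both operations preserve closed convex sets. The polyhedron $\mathcal C$ is closed, convex and downward closed in the componentwise order, and hence so is $\mathcal C^{-\gamma}$.

The Prohorov distance between $\mathbb Q_1$ and $\mathbb Q_2$ is the infimum of all $\gamma>0$ such that $\mathbb Q_1(\mathcal A)\le\mathbb Q_2(\mathcal A^\gamma)+\gamma$ for every Borel set $\mathcal A$. It is a metric, and in particular symmetric [2, §6]. Let $\mathcal Q$ be the set of probability measures at distance at most $\beta$ from $\mathbb Q_0$. Letting $\gamma\downarrow\beta$, we see that every $\mathbb Q\in\mathcal Q$ satisfies

$$
\mathbb Q(\mathcal A)\le\mathbb Q_0(\mathcal A^\beta)+\beta,\qquad 
\mathbb Q_0(\mathcal A)\le\mathbb Q(\mathcal A^\beta)+\beta. \tag{2}
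$$

## 3 Approximating two-stage problems, with or without ambiguity

Fix $0\le\beta<\epsilon<1$, $\delta\in(0,1)$, $\alpha>1$ and $r,\omega>0$. The feasible set is

$$
\bar{\mathcal X}_\epsilon=\big\{\mathbf x\in\mathcal X:\ \mathbb Q(\mathbf f(\mathbf x,\mathbf H)\in\mathcal C)\ge1-\epsilon\ \text{ for all }\mathbb Q\in\mathcal Q\big\}.
$$

For $\beta=0$ this is the feasible set of (1) with $\mathbb Q=\mathbb Q_0$.

**Assumption 1**

(i) *The set $\mathcal X\subseteq\mathcal B_R(\mathbf 0)$ is compact and convex, and $\mathbb Q_0$ is carried by a closed convex set $\mathcal H$. Put $\mathcal Z=\mathcal H$ if $\beta=0$ and $\mathcal Z=\mathbf R^m$ if $\beta>0$.*

(ii) *Each component of $\mathbf f:\mathcal X\times\mathcal Z\to\mathbf R^l$ is convex in each argument separately.*

(iii) *$\mathbf f(\mathbf x,\mathbf h)=\mathbf f^0(\mathbf x)+\mathbf f^1(\mathbf x,\mathbf h)$, where $\mathbf f^1(\mathbf x,\lambda\mathbf h)=\lambda\mathbf f^1(\mathbf x,\mathbf h)$ for $\lambda\ge0$.*

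(iv) *$\mathbf f(\cdot,\mathbf z)$ is $K_1$-Lipschitz on $\mathcal X$ for each $\mathbf z\in\mathcal H^\beta$, and $\mathbf f(\mathbf x,\cdot)$ is $K_2$-Lipschitz on $\mathcal Z$ for each $\mathbf x\in\mathcal X$.*

Part (iii) is used only to ensure that $\mathbf h\mapsto\mathbf f(\mathbf x,\alpha\mathbf h)=\mathbf f^0(\mathbf x)+\alpha\mathbf f^1(\mathbf x,\mathbf h)$ is defined, continuous and componentwise convex on $\mathcal Z$.

**Assumption 2** *The measure $\mathbb Q_0$ has the $(\bar\theta,\psi)$-concentration property of [9]: every closed convex set $\mathcal A$ with $\mathbb Q_0(\mathcal A)\ge\theta>\bar\theta$ satisfies $\mathbb Q_0(\alpha\mathcal A)\ge1-e^{-\psi(\alpha,\theta)}$. Moreover, $1-\epsilon-\beta>\bar\theta$.*

Set

$$
\eta=e^{-\psi(\alpha,1-\epsilon-\beta)},\qquad \mu=rK_1+(\alpha+1)\beta K_2 .
$$

As in [6], the *robustly feasible* points for a measure $\mathbb Q\in\mathcal Q$ are those in

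$$
\mathcal X_\epsilon(\mathbb Q,\alpha,r)=\big\{\mathbf y\in\mathcal X^{-r}:\ \mathbb Q\big(\mathbf f(\mathbf y,\alpha\mathbf H)\in\mathcal C^{-\mu}\big)>1-\epsilon\big\}.
$$

We say that $\mathbf x\in\mathcal X$ *passes* $\mathbf h\in\mathcal H$ if $\mathbf f(\mathbf x,\mathbf z)\in\mathcal C$ for all $\mathbf z\in\mathcal B_\beta(\mathbf h)$. By (iv) this is a closed condition on $(\mathbf x,\mathbf h)$, so

$$
p(\mathbf x)=\mathbb Q_0(\mathbf h:\mathbf x\text{ passes }\mathbf h)
$$

is a Borel function.

The algorithm in Figure 1 uses two Borel measurable separation oracles. Given $\mathbf x\notin\mathcal X$, the first returns an affine function $L$ with $L(\mathbf x)>0$ and $L\le0$ on $\mathcal X$. Given $\mathbf x\in\mathcal X$ that does not pass $\mathbf h$, the second returns an affine $L$ with $L(\mathbf x)>0$ and $L\le 0$ at every point that passes $\mathbf h$.

> Set $N=\lceil\ln(1/\delta)/(\epsilon-\beta)\rceil$, $\mathcal E_0=\mathcal B_R(\mathbf 0)$ and $\mathcal P=\emptyset$. Start with an empty list of affine functions.
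>
> For $t=1,\dots,M$:
>
> 1. Let $\mathbf x_{t-1}$ be the center of $\mathcal E_{t-1}$. Draw $N$ fresh independent samples from $\mathbb Q_0$.
> 2. If $\mathbf x_{t-1}\notin\mathcal X$, obtain $L$ from the first oracle and set $\mathbf d_t=\nabla L$.
> 3. Otherwise, call the second oracle for each fresh sample that $\mathbf x_{t-1}$ does not pass, and add the answers to the list. If some listed $L$ has $L(\mathbf x_{t-1})>0$, set $\mathbf d_t=\nabla L$. If none does, set $\mathbf d_t=\mathbf c$ and add $\mathbf x_{t-1}$ to $\mathcal P$.
> 4. Obtain $\mathcal E_t$ from $\mathcal E_{t-1}$ and $\mathbf d_t$ by the update (3). If $\mathbf d_t=\mathbf 0$, leave the ellipsoid unchanged.
>
> Return a cheapest point $\widehat{\mathbf x}$ of $\mathcal P$, or $\emptyset$ if $\mathcal P$ is empty.

Figure 1: SolveChance ($\beta=0$) and SolveAmbChance ($\beta>0$) of [6]. Drawing samples in the iterations that do not use them has no effect on the law of the output.

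The update is the usual central cut. Let $\mathcal E$ be an ellipsoid with center $\mathbf x$, and let $\mathbf d\ne\mathbf 0$. Choose affine coordinates $\mathbf u$ in which $\mathcal E$ is the unit ball and $\{\mathbf z:\mathbf d^T\mathbf z\le\mathbf d^T\mathbf x\}$ is $\{u_1\le0\}$. The updated ellipsoid $\mathcal E^+$ is

$$
\frac{(n+1)^2}{n^2}\Big(u_1+\frac1{n+1}\Big)^2+\frac{n^2-1}{n^2}\sum_{i\ge2}u_i^2\le1. \tag{3}
$$

**Lemma 1** *The ellipsoid $\mathcal E^+$ contains $\{\mathbf z\in\mathcal E:\mathbf d^T\mathbf z\le\mathbf d^T\mathbf x\}$, and $\operatorname{vol}\mathcal E^+<e^{-1/(2n)}\operatorname{vol}\mathcal E$.*

**Proof:** The left side of (3) equals

$$
\frac{(n^2-1)\|\mathbf u\|^2+1+2(n+1)u_1(u_1+1)}{n^2},
$$

which is at most $1$ when $\|\mathbf u\|\le1$ and $u_1\le0$. Reading off the semi-axes gives $2\ln(\operatorname{vol}\mathcal E/\operatorname{vol}\mathcal E^+)=n\varphi(1/n)$, where

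$$
\varphi(s)=(1+s)\ln(1+s)+(1-s)\ln(1-s)
$$

and $0\ln0=0$. Since $\varphi(0)=\varphi'(0)=0$ and $\varphi''>2$ on $(0,1)$, we have $n\varphi(1/n)>1/n$. ■

The next lemma says that a point which usually passes is feasible, and that points near a robustly feasible point rarely fail.

**Lemma 2** *Suppose Assumptions 1 and 2 hold.*

(a) *If $\mathbf x\in\mathcal X$ and $p(\mathbf x)\ge1-\epsilon+\beta$, then $\mathbf x\in\bar{\mathcal X}_\epsilon$.*

(b) *If $\mathbb Q\in\mathcal Q$ and $\mathbf y\in\mathcal X_\epsilon(\mathbb Q,\alpha,r)$, then there is a closed set $\mathcal G\subseteq\mathcal H$ with $\mathbb Q_0(\mathcal G)\ge1-\eta$ such that every point of $\mathcal B_r(\mathbf y)$ passes every $\mathbf h\in\mathcal G$.*

**Proof:** (a) Let $\mathcal T$ be the closed set of parameters that $\mathbf x$ passes. Then $\mathbf f(\mathbf x,\cdot)\in\mathcal C$ on $\mathcal T^\beta$. By (2), $\mathbb Q(\mathcal T^\beta)\ge p(\mathbf x)-\beta\ge1-\epsilon$ for every $\mathbb Q\in\mathcal Q$.

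(b) The set $\mathcal D=\{\mathbf h\in\mathcal Z:\mathbf f(\mathbf y,\alpha\mathbf h)\in\mathcal C^{-\mu}\}$ is closed and convex, because $\mathcal C^{-\mu}$ is closed, convex and downward closed. By (2), $\mathbb Q_0(\mathcal D^\beta)>1-\epsilon-\beta$. Assumption 2 therefore gives $\mathbb Q_0(\mathcal G)\ge1-\eta$ for $\mathcal G=\mathcal H\cap\alpha(\mathcal D^\beta)$.

Let $\mathbf x\in\mathcal B_r(\mathbf y)$, $\mathbf h\in\mathcal G$ and $\mathbf z\in\mathcal B_\beta(\mathbf h)$. Choose $\mathbf h_0\in\mathcal D$ with $\|\mathbf h-\alpha\mathbf h_0\|\le\alpha\beta$. Note that $\alpha\mathbf h_0\in\mathcal Z$, since it equals $\mathbf h$ when $\beta=0$. Then

$$
\|\mathbf f(\mathbf x,\mathbf z)-\mathbf f(\mathbf y,\alpha\mathbf h_0)\|\le K_1\|\mathbf x-\mathbf y\|+K_2\|\mathbf z-\alpha\mathbf h_0\|\le\mu .
$$

As $\mathbf f(\mathbf y,\alpha\mathbf h_0)\in\mathcal C^{-\mu}$, it follows that $\mathbf f(\mathbf x,\mathbf z)\in\mathcal C$. ■

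We can now prove the main result.

**Theorem 1** *Suppose Assumptions 1 and 2 hold, $\mathbb Q\in\mathcal Q$, $\mathcal X_\epsilon(\mathbb Q,\alpha,r)\neq\emptyset$ and $\delta+N\eta\le1$. Suppose $M\ge1$ is so large that $r_M=Re^{-M/(2n^2)}$ satisfies*

$$
r_M\le r\qquad\text{and}\qquad r_M\|\mathbf c\|<\omega. \tag{4}
$$

*Then, with probability at least $(1-\delta-N\eta)^M$, the algorithm returns a point $\widehat{\mathbf x}$ with*

$$
\widehat{\mathbf x}\in\bar{\mathcal X}_\epsilon\qquad\text{and}\qquad \mathbf c^T\widehat{\mathbf x}\le c^*+\omega,\quad\text{where } c^*=\inf_{\mathbf y\in\mathcal X_\epsilon(\mathbb Q,\alpha,r)}\mathbf c^T\mathbf y. \tag{5}
$$

**Proof:** By (4) we can fix $\mathbf y\in\mathcal X_\epsilon(\mathbb Q,\alpha,r)$ such that every point of the ball $\mathcal B=\mathcal B_{r_M}(\mathbf y)$ costs less than $c^*+\omega$. Also, $\mathcal B\subseteq\mathcal B_r(\mathbf y)\subseteq\mathcal X\subseteq\mathcal E_0$. Take $\mathcal G$ from Lemma 2(b).

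Call an iteration *good* if its samples lie in $\mathcal G$ and it does not add to $\mathcal P$ a point with $p<1-\epsilon+\beta$. Condition on the earlier iterations, which determine the current center. The first requirement fails with probability at most $N\eta$. A center is added only if it passes all $N$ fresh samples, so the second fails with probability at most $(1-\epsilon+\beta)^N\le\delta$. Hence all $M$ iterations are good with probability at least $(1-\delta-N\eta)^M$.

On this event $\mathcal P\subseteq\bar{\mathcal X}_\epsilon$ by Lemma 2(a). It remains to show that $\mathcal P$ contains a point of cost at most $c^*+\omega$. Suppose it does not. Then

$$
\mathbf d_t^T\mathbf z<\mathbf d_t^T\mathbf x_{t-1}\qquad\text{for all }\mathbf z\in\mathcal B\text{ and all }t.
$$

Indeed, if $\mathbf d_t=\nabla L$ comes from an oracle, then $L(\mathbf z)\le0<L(\mathbf x_{t-1})$, because $\mathbf z$ lies in $\mathcal X$ and passes every sample drawn. Otherwise $\mathbf d_t=\mathbf c$ and $\mathbf x_{t-1}\in\mathcal P$, so $\mathbf c^T\mathbf z<c^*+\omega<\mathbf c^T\mathbf x_{t-1}$.

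In particular, no $\mathbf d_t$ vanishes. Applying Lemma 1 $M$ times, we obtain $\mathcal B\subseteq\mathcal E_M$ and

$$
\operatorname{vol}\mathcal E_M<e^{-M/(2n)}\operatorname{vol}\mathcal E_0=\operatorname{vol}\mathcal B,
$$

a contradiction. ■

### 3.1 Discussion of the proof

The argument is short because the comparison point is chosen in advance. A minimizer over the random set of [6] may lie on the boundary of that set, and a contraction is then needed to find volume near it. A robustly feasible point already comes with a ball. The strict inequality in (4) also removes the need for a limiting argument when $c^*$ is not attained.

For $\mathbf c\ne\mathbf 0$, condition (4) holds as soon as

$$
M>2n^2\max\Big\{\ln\frac Rr,\ \ln\frac{R\|\mathbf c\|}{\omega}\Big\}.
$$

The count prescribed in [6] involves the sum of these two logarithms rather than their maximum.

## 4 The original parameters

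Theorems 3 and 6 of [6] use the iteration count

$$
M_0=\Big\lceil2n^2\ln\Big(\frac{nR^2\|\mathbf c\|}{r\omega}+2\Big)\Big\rceil
$$

and state the success probability as $(1-MN\eta)(1-M\delta)$, with the factors understood to be nonnegative. The two factors bound events that depend on the same samples, so their multiplication needs an argument. Theorem 1 supplies one.

**Corollary 1** *Suppose Assumptions 1 and 2 hold, $\mathbb Q\in\mathcal Q$ and $\mathcal X_\epsilon(\mathbb Q,\alpha,r)\ne\emptyset$. Let $M\ge M_0$ satisfy*

$$
M\ge2n^2\ln(R/r). \tag{6}
$$

*Then (5) holds with probability at least $(1-MN\eta)_+(1-M\delta)_+$. Condition (6) is automatic when $\omega\le nR\|\mathbf c\|$.*

**Proof:** The last claim follows from the definition of $M_0$. Condition (6) says that $r_M\le r$. Since $\mathcal X^{-r}\neq\emptyset$, we have $r\le R$, and so $M\ge M_0$ gives $r_M\|\mathbf c\|<r\omega/(nR)\le\omega$. Thus (4) holds.

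We may assume that both factors are positive. Since $M\ge M_0\ge2$, this implies $\delta+N\eta<1$. Bernoulli's inequality with exponent $M/2$, followed by the arithmetic-geometric mean inequality, yields

$$
(1-\delta-N\eta)^M\ge\Big(1-\frac{M\delta+MN\eta}2\Big)^2\ge(1-MN\eta)(1-M\delta).
$$

The result now follows from Theorem 1. ■

In the notation of [6], take $R=R_{\mathcal X}$, $K_1=K_f^{\mathcal H}(R_{\mathcal H}+\beta)$ and $K_2=K_f^{\mathcal X}(R_{\mathcal X})$. Then $\mathcal X_\epsilon(\mathbb Q,\alpha,r)$ is the set (12) of [6] when $\beta=0$, and the set (29) when $\beta>0$. With $M=M_0$, Corollary 1 is Theorem 3 of [6] in the first case and contains Theorem 6 in the second.

The inequality $1-\epsilon-\beta>\bar\theta$ is imposed within the proofs of Theorems 2 and 5 of [6]. For $\beta>0$, the Lipschitz bounds outside $\mathcal H$ are those used in (33)–(36) there. The bi-affine structure and the list of dual extreme points assumed in [6] serve to implement the second oracle, and the guarantee does not need them.

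Condition (6) is not stated in [6]. For $n\ge2$ it can fail only when $\omega>2R\|\mathbf c\|$, in which case any two points of $\mathcal X$ already differ in cost by less than $\omega$. Nevertheless, it cannot simply be omitted.

**Example 1** Take $R=1$, $\mathbf c=\mathbf e_1$, $\beta=0$, $\mathbf f\equiv0$ and $\mathbf W=1$, so that $\mathcal C=\mathbf R$. Let $\mathbb Q_0$ be the point mass at $\mathbf 0$, which has the concentration property for every $\psi$. Put $a=n/(n+1)$ and $M=\lceil2n^2\ln3\rceil$. Choose $0<r<a^M/2$ and $\omega=n/r$, so that $M_0=M$. Let $\mathcal X=\mathcal B_r((1-r)\mathbf e_1)$, whose center is robustly feasible.

Let the first oracle return $L(\mathbf z)=1-2r-z_1$ whenever this function is positive at the query point. By induction from (3), $\mathcal E_t$ has center $(1-a^t)\mathbf e_1$ and semi-axis $a^t$ along $\mathbf e_1$, and $L(\mathbf x_t)=a^t-2r>0$ for all $t\le M$. No center lies in $\mathcal X$, so the output is always $\emptyset$. Yet $(1-MN\eta)(1-M\delta)$ is close to $1$ when $\delta$ is small and $\psi$ is then chosen large.

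## 5 Conclusion

Under Assumptions 1 and 2, robust feasibility and the iteration bound (4), the guarantee for the two-stage algorithm follows from a failure estimate for one iteration and a volume comparison with one fixed ball. Ambiguity enters only through the two inequalities in (2). This proves the approximation theorems of [6] as stated whenever $\omega\le nR\|\mathbf c\|$. For larger $\omega$, where the original statement can fail, they hold with $M_0$ replaced by $\max\{M_0,\lceil2n^2\ln(R/r)\rceil\}$. The cost of implementing the second oracle when $\beta>0$ is a separate question that we have not addressed.
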